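# Lebesgue constants and the delay margin of distributed optimization with an internal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how fast the disturbances may oscillate before an internal-model protocol for distributed optimization loses its tolerance to communication delays. The network is strongly connected and weight-balanced with Laplacian $L$, the costs are $m$-strongly convex with Lipschitz gradients, and all links share one time-varying delay. The disturbance frequencies form a set $\rho\Omega$ with $\rho\to\infty$. Suppose that the gradient, consensus and integral gains $\alpha,\beta,k$ satisfy $k<\alpha\beta m$ and that $\|L\|$ is an eigenvalue of $L$, as in every undirected network. For quadratic costs we prove a sharp threshold at $\alpha m=\beta\|L\|\Lambda(\Omega)$, where $\Lambda(\Omega)$ is the Lebesgue constant of the sine system with frequencies $\Omega$. Above it, the best delay margin stays bounded away from zero. Below it, for costs with Hessian $mI$, the best margin is of order $1/\rho$. The constant is at least of order $\log q$ for any $q$ frequencies. For one frequency it equals $4/\pi$, and the threshold then holds for nonquadratic costs too and is attained by periodic sampling with a constant latency. One-sided conditions are given for general digraphs and costs.

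**Keywords:** distributed optimization, internal model, time-varying delay, delay margin, Lebesgue constant, sampled data.

## 1 Introduction

In distributed optimization, agents that each know one cost function must agree on the minimizer of the sum. On weight-balanced digraphs this is achieved in continuous time by a gradient flow with proportional-integral coupling [10].

Two obstacles to implementing such flows have received much attention. Communication delays were treated by Lyapunov functionals in [17] and by passivity in [6]. Sinusoidal disturbances were rejected by an internal model in [15]. Tran et al. [14] handled both on undirected networks through matrix inequalities. Xu, Yu, Huang and Jiang [16] then gave explicit Razumikhin conditions for directed networks, which allow arbitrarily fast variation of the delay and include sampled data. The conditions in [14, 16] are only sufficient. They do not show whether the disturbance frequencies really limit the delay, or whether a better internal-model gain would remove the limitation.

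General results on delay margins do not settle this either. The criterion of [9] is a sufficient test for a fixed loop. The upper bounds of [13] concern constant delays and come from unstable plant poles. In [11], fragility to small constant delays is traced to high-frequency gain, and [1] shows that constant transmission delays destroy agreement on periodic trajectories. Closest in spirit is the known role of peak-to-peak gains for time-varying perturbations [5] and fast-varying delays [3]. Here, however, the perturbation is only a short delay, and every internal-model gain has to be considered.

We study the protocol of [16] with its internal-model gain chosen as well as possible. The contributions are the following.

1. For quadratic costs, $k<\alpha\beta m$, and networks in which $\|L\|$ is an eigenvalue of $L$, we locate exactly the gain ratio $\alpha m/(\beta\|L\|)$ at which the margin collapses at high frequencies. It is a Lebesgue constant. For constant delays, any ratio above $1$ suffices.
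2. By the solution of Littlewood's problem on exponential sums, this constant is large for every large frequency set. Hence, on every strongly connected balanced digraph and for any fixed $\alpha,\beta,k$, the margin for costs with Hessian $mI$ collapses once there are enough frequencies.
3. For nonquadratic costs we give a global sufficient condition. When $\|L\|$ is an eigenvalue, it is sharp for one frequency and within a factor $\sqrt3$ for rationally independent frequencies.
4. When $L$ has a positive eigenvalue, we show that periodic sampling with constant latency also causes a collapse.

To our knowledge, these are the first necessary conditions for this protocol that hold for all internal-model gains. Section 2 contains the preliminaries, Section 3 the main results, Section 4 an example, and Section 5 the conclusion.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|L\|$ for the spectral norm, $\mathbf 1$ for the vector of ones, and $\mathrm i$ for the imaginary unit. Kronecker factors equal to an identity are omitted. $M_I[F]$ is the average of $F$ over an interval $I$, and $M[F]$ is its limit as $|I|\to\infty$. A trigonometric polynomial is a finite sum of exponentials $e^{\mathrm i\nu\theta}$ with real $\nu$. The letters $C,c_1,c_2,\dots$ denote positive constants.

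## 2 Preliminaries

### 2.1 Algebraic graph theory

Consider a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$. Its Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

**Assumption 1.** The digraph is strongly connected and weight-balanced.

Write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the orthogonal projection onto the consensus vectors. Under Assumption 1, $\mathbf 1^TL=0$ and $\langle x,Lx\rangle\ge c_0|x^\perp|^2$.

### 2.2 Definitions and lemmas

Fix $\Omega=\{\omega_1<\dots<\omega_q\}\subset(0,\infty)$ and put

$$D(\theta)=2\sum_{j=1}^q\cos\omega_j\theta,\qquad K_\vartheta(\theta)=\frac{D(\theta-\vartheta)-D(\theta+\vartheta)}2=2\sum_{j=1}^q\sin\omega_j\vartheta\,\sin\omega_j\theta .$$

The Lebesgue constant of the system $\{\sqrt2\sin\omega_j\theta\}$ is

$$\Lambda=\Lambda(\Omega)=\sup_\vartheta M\big[|K_\vartheta|\big].\tag{1}$$

Let $\mathcal T$ be the space of real, scalar or vector, trigonometric polynomials with frequencies in $\pm\Omega$, normed by the supremum $\|\cdot\|$. The projection onto $\mathcal T$ is $\Pi F(\vartheta)=M[D(\vartheta-\cdot)F]$. We write $\Pi_I$ for the same expression with $M_I$.

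We use two standard facts about almost periodic functions [2].

- **(F1)** $M_I[|\phi|]\to M[|\phi|]$ as $|I|\to\infty$, uniformly in the position of $I$. By compactness this is also uniform over bounded subsets of $\mathcal T$.
- **(F2)** Given a value of a trigonometric polynomial and $\epsilon>0$, every sufficiently long interval contains a point where the polynomial is within $\epsilon$ of that value.

The next inequality is due to McGehee, Pigno and Smith [12] for integer frequencies and to Hudson and Leckband [7] for real ones.

**Lemma 1.** (See [8, Theorem 1.1].) For real $\nu_1<\dots<\nu_J$ and complex $b_j$,

$$M\Big[\Big|\sum_{j}b_je^{\mathrm i\nu_j\theta}\Big|\Big]\ge\frac1{26}\sum_{j}\frac{|b_j|}{j+1}.$$

**Lemma 2.** The constant $\Lambda$ has the following properties.

(i) Always $\Lambda\ge4/\pi$ and $\Lambda\ge\log(q+1)/(13\pi)$. If $q=1$, then $\Lambda=4/\pi$.

(ii) If $\Omega=\{1,\dots,q\}$, then $\Lambda=(4/\pi^2)\log q+O(1)$.

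(iii) If $\Omega$ is rationally independent, then $\Lambda\ge\sqrt{2q/3}$, and $\Lambda\sim2\sqrt{q/\pi}$ as $q\to\infty$.

*Proof.* (i) Take $\vartheta=\pi/(2\omega_q)$. The wave $\operatorname{sgn}\sin\omega_q\theta$ has no frequency below $\omega_q$, so the mean of its product with $K_\vartheta$ is $4/\pi$. The equality for $q=1$ is immediate from (1). The $2q$ coefficients of $K_\vartheta$ have moduli $|\sin\omega_j\vartheta|$, each of mean $2/\pi$ in $\vartheta$. Applying Lemma 1 and averaging over $\vartheta$ gives the logarithmic bound.

(ii) The Dirichlet kernel $1+D$ has mean modulus $(4/\pi^2)\log q+O(1)$, and $\Lambda\le M[|D|]$. Also $|1+D|\le\sqrt2$ on $[\pi/2,3\pi/2]$. Hence $M[|K_{\pi/2}|]=M[|D|]+O(1)$.

(iii) By the Kronecker–Weyl theorem, $M[|K_\vartheta|]=\mathbb E|2\sum_j\sin(\omega_j\vartheta)\sin\Theta_j|$ with independent uniform angles $\Theta_j$. This is convex and even in each coefficient $\sin\omega_j\vartheta$, and all the coefficients can approach $1$ together. So $\Lambda=\mathbb E|Z|$ for $Z=2\sum_j\sin\Theta_j$. Since $\mathbb EZ^2=2q$ and $\mathbb EZ^4\le3(2q)^2$, Hölder's inequality gives the lower bound. The central limit theorem, with uniform integrability, gives the asymptotics. ∎

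### 2.3 Problem formulation

The agents are $\dot x_i=u_i+d_i$ with $x_i\in\mathbb R^n$. They seek the minimizer $x^*$ of $\sum_if_i$.

**Assumption 2.** Each $f_i$ is $m$-strongly convex and has a Lipschitz gradient.

Each component of $d_i$ is an unknown combination of sinusoids with frequencies $\rho\omega_1,\dots,\rho\omega_q$. Thus $d_i=\Psi\zeta_i$ and $\dot\zeta_i=\Phi\zeta_i$, where $(\Phi,\Psi)$ is an observable single-output pair and

$$\det(sI-\Phi)=p(s)=\prod_{j=1}^q(s^2+\rho^2\omega_j^2).$$

With gains $\alpha,\beta,k>0$, the protocol of [16] is

$$\begin{aligned}\dot w_i&=k\big(Lx(t-\tau(t))\big)_i,\qquad \dot\eta_i=(\Phi+P\Psi)\eta_i+Pu_i,\\ u_i&=-\alpha\nabla f_i(x_i)-w_i-\Psi\eta_i-\beta\big(Lx(t-\tau(t))\big)_i .\end{aligned}\tag{2}$$

The delay $\tau\ge0$ is piecewise continuous. The initial history of $x$ is continuous, and $\sum_iw_i(0)=0$. As in [16], the gain $P$ is *admissible* if $H=\Phi+P\Psi$ is Hurwitz.

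We say that $P$ *tolerates* $\bar\tau$ if all $x_i(t)\to x^*$ for every delay bounded by $\bar\tau$, every disturbance and all initial data. Define

$$\tau^*(\rho)=\sup\{\bar\tau:\ \text{some admissible }P\text{ tolerates }\bar\tau\},\qquad\sup\emptyset=0.$$

The problem is to determine the behavior of $\tau^*(\rho)$ as $\rho\to\infty$, with the graph, the costs, $\Omega$ and $\alpha,\beta,k$ fixed. Throughout, $a=\alpha m$.

## 3 Main results

Introduce the errors $\tilde x_i=x_i-x^*$, $\tilde w_i=w_i+\alpha\nabla f_i(x^*)$ and $\gamma_i=\eta_i-\zeta_i$. Let $g_i(z)=\alpha(\nabla f_i(x^*+z_i)-\nabla f_i(x^*))$. Then $\sum_i\tilde w_i\equiv0$ and

$$\begin{gathered}\dot{\tilde x}=v-\Psi\gamma,\qquad\dot\gamma=\Phi\gamma+Pv,\qquad\dot{\tilde w}=kL\tilde x(t-\tau(t)),\\ v=-g(\tilde x)-\tilde w-\beta L\tilde x(t-\tau(t)).\end{gathered}\tag{3}$$

Let $h(s)=\det(sI-H)$. By observability, every real monic polynomial of degree $2q$ arises in this way. Put $\omega_0=0$ and $\omega_{-j}=-\omega_j$. The first two equations of (3) have the transfer function

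$$\frac{h(s)}{sp(s)}=\sum_{j=-q}^q\frac{r_j}{s-\mathrm i\rho\omega_j}$$

from $v$ to $\tilde x$. For admissible $P$ there is no cancellation, so these equations are a minimal realization. They are therefore equivalent to

$$\tilde x=\sum_{j=-q}^qz_j,\qquad\dot z_j=\mathrm i\rho\omega_jz_j+r_jv,\qquad z_{-j}=\overline{z_j}.\tag{4}$$

### 3.1 Optimization protocol with communication delays

We first treat the nonoscillating part of (4). The conjugate function below is a storage function of the kind familiar from Zames–Falb multipliers.

**Lemma 3.** Suppose that Assumptions 1 and 2 hold and that $\bar r>k/(\alpha\beta m)$. For $\chi=(z,\tilde w)$ with $\sum_i\tilde w_i=0$, let

$$F(\chi)=\big(-\bar r(g(z)+\tilde w+\beta Lz),\ kLz\big).$$

There is a function $W$ with Lipschitz gradient, lying between two positive multiples of $|\chi|^2$, such that $\nabla W\cdot F\le-c_1|\chi|^2$.

*Proof.* Put $b=k/(\bar r\beta)<a$. Define $\psi$ by $\psi(0)=0$ and $\nabla\psi(z)=g(z)-bz$. Both $\psi$ and its convex conjugate $\psi^*$ are strongly convex with Lipschitz gradients. Let $y=\tilde w+bz$. Along $F$,

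$$\dot z=-\bar r(\nabla\psi(z)+y+\beta Lz),\qquad\dot y=-\bar rb(\nabla\psi(z)+y).$$

Take $W=|z|^2/2+\psi^*(-y)/b$ and $\hat z=\nabla\psi^*(-y)$, so that $y=-\nabla\psi(\hat z)$. Then

$$\dot W=-\bar r\langle z-\hat z,\nabla\psi(z)-\nabla\psi(\hat z)\rangle-\bar r\beta\langle z,Lz\rangle\le-\delta^2/C,\qquad\delta=|z-\hat z|+|z^\perp|.$$

Moreover, $-\tilde w=\nabla\psi(\hat z)+bz=g(z^\parallel)+O(\delta)$. Since $\tilde w$ is orthogonal to $z^\parallel$, pairing this with $z^\parallel$ gives $a|z^\parallel|^2\le C\delta|z^\parallel|$. Hence $|\chi|\le C\delta$. ∎

Set $\kappa_1=4/\pi$, and $\kappa_q=\sqrt{2q}$ for $q\ge2$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $k<\alpha\beta m$. In each of the following cases there are $\tau_0,\rho_0>0$ such that, for every $\rho\ge\rho_0$, one admissible $P$ makes all solutions of (3) tend to zero exponentially for all the delays indicated:

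(a) $\alpha m>\beta\|L\|\Lambda$, the costs are quadratic, and $\tau(t)\le\tau_0$;

(b) $\alpha m>\beta\|L\|\kappa_q$, and $\tau(t)\le\tau_0$;

(c) $\alpha m>\beta\|L\|$, and $\tau$ is a constant not exceeding $\tau_0$;

(d) $\tau(t)\le\tau_0/\rho$.

If the costs in (a) are only assumed to be $C^2$ near $x^*$, the conclusion holds for sufficiently small initial errors.

*Proof.* **Step 1: the gain.** Fix $\bar r\in(k/(\alpha\beta m),1)$ and put $r=(1-\bar r)/(2q)$. Define a real monic polynomial $h^\circ$ by

$$\frac{h^\circ(s)}{sp(s)}=\frac{\bar r}s+\sum_{j\ne0}\frac r{s-\mathrm i\rho\omega_j}.$$

The real part of the right side has the sign of $\operatorname{Re}s$, so all roots of $h^\circ$ are imaginary. Choose $P$ so that $h(s)=h^\circ(s+\epsilon\rho)$ with $\epsilon>0$. This $P$ is admissible. By scaling, its residues do not depend on $\rho$, and

$$r_0=\bar r+O(\epsilon),\qquad r_j=r+O(\epsilon)\quad(j\ne0).$$

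**Step 2: averaging over one window.** Let $\rho\ge1$, $T>0$ and $\Delta=T/\rho$. Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon+\tau_0+1/T+\Delta$, uniformly in $\rho$, the time, the delay and the solution. Put

$$\chi=(z_0,\tilde w),\qquad X_t(\theta)=\sum_{j\ne0}z_j(t)e^{\mathrm i\omega_j(\theta-\rho t)}\in\mathcal T .$$

By (4),

$$\tilde x(t)=z_0(t)+X_t(\rho t),\qquad\partial_tX_t(\theta)=\sum_{j\ne0}r_je^{\mathrm i\omega_j(\theta-\rho t)}v(t).\tag{5}$$

Fix $t\ge2\tau_0$, and let $S$ be the maximum of $|\chi(t')|+\|X_{t'}\|$ over $t'\in[t-2\tau_0,t+\Delta]$. On $[t-\tau_0,t+\Delta]$, the time derivatives of $\chi$ and $X_{t'}$ are at most $CS$, with $C$ independent of $\rho$. Write

$$X=X_t,\quad z=z_0(t),\quad I=[\rho t,\rho t+T],\quad Y(\theta)=X\big(\theta-\rho\tau(\theta/\rho)\big).$$

Then, for $\theta\in I$,

$$v(\theta/\rho)=-g(z+X(\theta))-\tilde w(t)-\beta L(z+Y(\theta))+o(1)S .$$

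Integration of exponentials shows that $\Pi_Ib=O(|b|/T)$ for a constant $b$, and that $\Pi_IX=X+O(\|X\|/T)$. Integrating (5) and the equations for $\chi$ over $[t,t+\Delta]$ therefore gives

$$X_{t+\Delta}=X-r\Delta\,\Pi_I\big[g(z+X)-g(z)+\beta LY\big]+o(1)\Delta S,\tag{6}$$

$$\chi(t+\Delta)=\chi(t)+\Delta F(\chi(t))+O(\Delta\|X\|)+o(1)\Delta S.\tag{7}$$

**Step 3: the oscillating part.** In each case we find a squared norm $U$ on $\mathcal T$ such that

$$U(X_{t+\Delta})\le(1-c_2\Delta)U(X)+o(1)\Delta S^2.\tag{8}$$

In case (a), use the norm $\operatorname{diam}X=\sup_{\theta,\theta'}|X(\theta)-X(\theta')|$ and let $U=(\operatorname{diam})^2$. Here $g(z)=Az$ with $A$ symmetric and $A\ge aI$.

The function $Y$ takes its values in the range of $X$. So for any unit vector $\mathbf n$, the function $\langle\mathbf n,Y\rangle$ differs from a constant of size $O(\|X\|)$ by at most $\frac12\operatorname{diam}X$. Hence

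$$\langle\mathbf n,\Pi_IY(\vartheta)-\Pi_IY(\vartheta')\rangle\le\tfrac12M_I\big[|D(\vartheta-\cdot)-D(\vartheta'-\cdot)|\big]\operatorname{diam}X+o(1)\|X\|.$$

The function $\frac12(D(\vartheta-\cdot)-D(\vartheta'-\cdot))$ is a translate of $K_{(\vartheta-\vartheta')/2}$. By (F1), it follows that $\operatorname{diam}\Pi_IY\le(\Lambda+o(1))\operatorname{diam}X$. For small $\Delta$ we have $\|I-r\Delta A\|\le1-r\Delta a$, so (6) yields

$$\operatorname{diam}X_{t+\Delta}\le\big(1-r\Delta(a-\beta\|L\|\Lambda)\big)\operatorname{diam}X+o(1)\Delta S .$$

Squaring gives (8). For $C^2$ costs, $g(z+X)-g(z)=AX+o(S)$ as $S\to0$. The same estimate then holds as long as $S$ is small.

In cases (b)–(d), take $U(X)=M[|X|^2]$. We have $M[\langle X,\Pi_IF_1\rangle]=M_I[\langle X,F_1\rangle]$ for every bounded $F_1$, and $M_I[|X|^2]=(1+o(1))U(X)$. Strong convexity and (6) give

$$U(X_{t+\Delta})\le U(X)-2r\Delta\big(aU(X)+\beta M_I[\langle X,LY\rangle]\big)+o(1)\Delta S^2.\tag{9}$$

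For (b), write $X(\theta)=ZE(\theta)$, where $E$ lists the functions $\sqrt2\cos\omega_j\theta$ and $\sqrt2\sin\omega_j\theta$. Then $|E|=\sqrt{2q}$, and $U(X)$ is the squared Frobenius norm of $Z$. Take a singular value decomposition $Z^TLZ=\sum_l\sigma_l\mathbf a_l\mathbf b_l^T$. Its singular values satisfy $\sum_l\sigma_l\le\|L\|U(X)$. For all $\theta,\theta'$,

$$|\langle X(\theta),LX(\theta')\rangle|\le\sqrt{2q}\sum_l\sigma_l\,|\mathbf a_l^TE(\theta)|.$$

The mean of $|\mathbf a_l^TE|$ is at most $1$, and it equals $2\sqrt2/\pi$ if $q=1$. Thus $|M_I[\langle X,LY\rangle]|\le(\kappa_q+o(1))\|L\|U(X)$.

For (c), $Y$ is a translate of $X$. The Cauchy–Schwarz inequality gives the same bound with $1$ in place of $\kappa_q$.

For (d), $Y=X+O(\tau_0\|X\|)$ and $\langle X,LX\rangle\ge0$. In all three cases, (9) implies (8).

**Step 4: a Razumikhin argument.** By (7) and Lemma 3,

$$W(\chi(t+\Delta))\le W(\chi(t))+\Delta\big(-c_1|\chi(t)|^2+C|\chi(t)|\,\|X\|+o(1)S^2\big).$$

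Let $V(t)=W(\chi(t))+C_*U(X_t)$, with $C_*$ large enough to absorb the cross term. Together with (8),

$$V(t+\Delta)\le(1-c_3\Delta)V(t)+o(1)\Delta\max_{[t-2\tau_0,\,t+\Delta]}V .$$

Fix $\epsilon,\tau_0$ small and $T$ large, and then $\rho_0$ large, so that the $o(1)$ term is at most $c_3/2$ and $c_3\Delta<1$ for all $\rho\ge\rho_0$. Then

$$V(t+\Delta)\le(1-c_3\Delta/2)\max_{[t-2\tau_0,\,t+\Delta]}V\qquad(t\ge2\tau_0).\tag{10}$$

Choose $\sigma>0$ with $(1-c_3\Delta/2)e^{\sigma(2\tau_0+\Delta)}<1$. Let $B$ exceed the maximum of $e^{\sigma t}V(t)$ on $[0,2\tau_0+\Delta]$. At a first time when $e^{\sigma t}V(t)$ reached $B$, inequality (10) would make it smaller than $B$. Hence $V(t)\le Be^{-\sigma t}$ for all $t$.

In the local case, small initial errors allow a small $B$, which keeps $S$ small up to any such first time. ∎

We turn to necessity. From now on the costs are

$$f_i(x)=\tfrac m2|x-b_i|^2,\qquad b_i\in\mathbb R^n,\tag{11}$$

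so that $g(z)=az$. Put $c(s)=sp(s)+ah(s)$. Solutions of (3) in which all agents agree and $\tilde w=0$ do not feel the delay. They obey an observable linear system with characteristic polynomial $c$. *Convergence therefore requires $c$ to be Hurwitz.*

Let $L\mathbf e=\lambda\mathbf e$ with $\lambda\ne0$ and $\mathbf e\ne0$, so that $\mathbf 1^T\mathbf e=0$. If $\lambda$ is real, take $\mathbf e$ real and $\mathbb K=\mathbb R$. Otherwise let $\mathbb K=\mathbb C$. Consider the following system over $\mathbb K$, with scalar input $y$ and scalar output $\xi$:

$$\dot\xi=v-\Psi\gamma,\qquad\dot\gamma=\Phi\gamma+Pv,\qquad\dot\mu=k\lambda y,\qquad v=-a\xi-\mu-\beta\lambda y.\tag{12}$$

If $y(t)=\xi(t-\tau(t))$, then multiplying by $\mathbf e$ and taking real parts gives a solution of (3) in the first coordinate of $\mathbb R^n$. Its component $\tilde x$ tends to zero only if $\xi$ does. System (12) has characteristic polynomial $sc(s)$ and transfer function

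$$G(s)=-\lambda\Big(\beta+\frac ks\Big)\frac{h(s)}{c(s)}.$$

For a trigonometric polynomial $y$ of mean zero, let $G[y]$ be obtained by multiplying its coefficient at each frequency $\nu$ by $G(\mathrm i\nu)$.

The next lemma turns an open-loop signal into a destabilizing delay. It uses the chattering device of relaxed controls.

**Lemma 4.** Suppose that $c$ is Hurwitz. Let $y^\circ\ne0$ be a $\mathbb K$-valued trigonometric polynomial of mean zero, and let $\xi^\circ=b+G[y^\circ]$ with $b\in\mathbb K$. Suppose that there are $R>R_0:=\sup|y^\circ|$ and $\ell>0$ such that, for every interval $J$ of length $\ell$, the convex hull of $\xi^\circ(J)$ contains the ball of radius $R$ about $0$ in $\mathbb K$. Then $P$ tolerates no $\bar\tau>\ell$.

*Proof.* The state $(\xi,\gamma,\mu)=(b,0,-ab)$ is an equilibrium of (12) for zero input. So $\xi^\circ$ is the output of a trajectory on $\mathbb R$ with input $y^\circ$. Use this trajectory as initial data, and apply another input $y$ for $t\ge0$. Since $sG(s)$ is proper and stable,

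$$|\xi(t)-\xi^\circ(t)|\le C\max_{0\le t'\le t}\Big|\int_0^{t'}(y-y^\circ)\Big|.\tag{13}$$

Let $B=R+\sup|\xi^\circ|$. Choose $\delta>0$ with $CB\delta\le R-R_0$ and $\ell+\delta\le\bar\tau$, and put $t_j=j\delta$. We construct the delay inductively so that

$$\int_{t_j}^{t_{j+1}}(y-y^\circ)=0,\qquad|y-y^\circ|\le B .$$

Suppose that this has been done up to $t_j$. By (13), $|\xi-\xi^\circ|\le R-R_0$ up to that time. Comparing support functions shows that the convex hull of $\xi([t_j-\ell,t_j])$ contains the ball of radius $R_0$.

The average of $y^\circ$ over $[t_j,t_{j+1}]$ is therefore a finite convex combination of values $\xi(s_l)$ with $s_l\in[t_j-\ell,t_j]$. Split $[t_j,t_{j+1})$ into intervals in the same proportions, and put $\tau(t)=t-s_l$ on the $l$th interval. Both requirements then hold, and $\tau\le\ell+\delta$.

The hull of every window $\xi([t_j-\ell,t_j])$ contains the ball of radius $R_0>0$. Hence $\xi$ does not tend to zero. ∎

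The next lemma is what makes the result independent of $P$. Its source is that $P$ cannot change the sum of the roots of $c$.

**Lemma 5.** Along a sequence $\rho\to\infty$, let gains $P_\rho$ be given for which $c_\rho$ is Hurwitz and $|G_\rho(\mathrm i\rho\nu)|\le1$ whenever $|\nu|>\nu_\rho$, where $\nu_\rho\to0$. Then, for every real $\nu\ne0$,

$$G_\rho(\mathrm i\rho\nu)\to\begin{cases}-\beta\lambda/a,&|\nu|\in\Omega,\\0,&|\nu|\notin\Omega.\end{cases}$$

*Proof.* Put $Q(s)=s\prod_j(s^2+\omega_j^2)$ and $Q_\rho(s)=\rho^{-2q-1}c_\rho(\rho s)$. Then

$$G_\rho(\mathrm i\rho\nu)=-\frac\lambda a\Big(\beta+\frac k{\mathrm i\rho\nu}\Big)\Big(1-\frac{Q(\mathrm i\nu)}{Q_\rho(\mathrm i\nu)}\Big).\tag{14}$$

It suffices to prove that $Q_\rho\to Q$. By the hypothesis and (14),

$$|Q(\mathrm i\nu)|\le\Big(1+\frac a{\beta|\lambda|}\Big)|Q_\rho(\mathrm i\nu)|\qquad(|\nu|>\nu_\rho).\tag{15}$$

Since $sp(s)$ is odd and $h$ is monic, the roots of $Q_\rho$ sum to $-a/\rho$. Their real parts therefore lie in $[-a/\rho,0)$.

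Let $\sigma_\rho$ be the largest imaginary part of a root. If $\sigma_\rho\to\infty$ along a subsequence, then eventually $|Q_\rho(\mathrm i\sigma_\rho)|\le(a/\rho)(3\sigma_\rho)^{2q}$, while $|Q(\mathrm i\sigma_\rho)|\sim\sigma_\rho^{2q+1}$. This contradicts (15), so the roots stay bounded.

Any subsequential limit $Q_\infty$ is thus monic of degree $2q+1$ and has only imaginary roots. By (15) and continuity, $|Q|\le C|Q_\infty|$ on the whole imaginary axis. Hence $Q_\infty$ divides $Q$, and the two are equal. ∎

**Theorem 2.** Suppose that Assumption 1 holds, the costs are (11), and $\alpha,\beta,k>0$ are arbitrary. Suppose that $L$ has

(a) a real eigenvalue $\lambda$ with $\beta\lambda\Lambda>\alpha m$, or

(b) a nonreal eigenvalue $\lambda$ with $\beta|\lambda|\Lambda>2\sqrt2\,\alpha m$.

Then $\tau^*(\rho)=O(1/\rho)$ as $\rho\to\infty$.

*Proof.* Otherwise, along a sequence $\rho\to\infty$, admissible gains $P_\rho$ tolerate bounds $\bar\tau_\rho$ with $\rho\bar\tau_\rho\to\infty$. Each $c_\rho$ is Hurwitz.

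Apply Lemma 4 with $b=0$, taking $y^\circ=\cos\nu t$ if $\mathbb K=\mathbb R$ and $y^\circ=e^{\mathrm i\nu t}$ if $\mathbb K=\mathbb C$. It shows that $|G_\rho(\mathrm i\nu)|\le1$ for $|\nu|>2\pi/\bar\tau_\rho$. So Lemma 5 applies. For every trigonometric polynomial $Y$ of mean zero, it gives

$$G_\rho[Y(\rho\,\cdot)](\theta/\rho)\to-\frac{\beta\lambda}a\,\Pi Y(\theta)\quad\text{uniformly in }\theta.\tag{16}$$

We claim that $Y\ne0$ and $b$ can be chosen so that finitely many values of $b-(\beta\lambda/a)\Pi Y$ have a convex hull containing a ball about $0$ of radius larger than $\sup|Y|$.

Choose $\Lambda'<\Lambda$ that still satisfies the strict inequality in (a) or (b), and choose $\vartheta$ with $M[|K_\vartheta|]>\Lambda'$. By the Weierstrass theorem, there is an odd polynomial $\phi$ with $|\phi|\le1$ on $[-2q,2q]$ and with $u\phi(u)$ as close to $|u|$ there as we wish. Put $Y_1=\phi(K_\vartheta)$ and $X_1=\Pi Y_1$. Both are odd trigonometric polynomials, $|Y_1|\le1$, and we may assume that

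$$X_1(\vartheta)=\tfrac12\big(X_1(\vartheta)-X_1(-\vartheta)\big)=M[K_\vartheta Y_1]>\Lambda'.$$

In case (a), take $Y=Y_1$ and $b=0$. The values at $\pm\vartheta$ prove the claim.

In case (b), the function $t\mapsto X_1(\vartheta+t)+X_1(\vartheta-t)$ has mean zero, so it vanishes at some $t_0$. Take $Y=Y_1+\mathrm iY_1(\cdot-t_0)$, so that $|Y|\le\sqrt2$. By oddness,

$$\Pi Y(\vartheta)-\Pi Y(-\vartheta)=2X_1(\vartheta),\qquad\Pi Y(t_0+\vartheta)-\Pi Y(t_0-\vartheta)=2\mathrm iX_1(\vartheta).$$

The hull of these four values contains a horizontal and a vertical segment, each of length $2X_1(\vartheta)$. Midpoints of pairs of points, one from each segment, fill a square of side $X_1(\vartheta)$. The hull therefore contains a disc of radius $\Lambda'/2$. Multiplication by $-\beta\lambda/a$ makes the radius larger than $\sqrt2$, and a suitable $b$ centers the disc at $0$. This proves the claim.

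By the claim, (F2) and (16), there is an $\ell$ independent of $\rho$ such that, for large $\rho$, the hypothesis of Lemma 4 holds with $y^\circ=Y(\rho\,\cdot)$ and windows of length $\ell/\rho$. Thus $\bar\tau_\rho\le\ell/\rho$, a contradiction. ∎

Combining Theorem 1(a), (b), (d) with Theorem 2 gives the threshold.

**Corollary 1.** Suppose that Assumption 1 holds, $k<\alpha\beta m$, and $\|L\|$ is an eigenvalue of $L$.

(i) If $\alpha m>\beta\|L\|\Lambda(\Omega)$, then $\liminf_{\rho\to\infty}\tau^*(\rho)>0$ for all quadratic costs satisfying Assumption 2. For $q=1$, where $\Lambda=4/\pi$, this holds for all costs satisfying Assumption 2.

(ii) If $\alpha m<\beta\|L\|\Lambda(\Omega)$, then for the costs (11) and large $\rho$, the margin $\tau^*(\rho)$ lies between two positive multiples of $1/\rho$.

**Remark 1.** The eigenvalue hypothesis holds for undirected networks and for directed rings of even length with equal weights. Under it, Lemma 2(iii) shows that condition (b) of Theorem 1 is within a factor $\sqrt3$ of being necessary for rationally independent frequencies. For any normal $L$, Theorems 1(a) and 2 determine the threshold within a factor $2\sqrt2$.

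**Remark 2.** Every $L$ satisfying Assumption 1 has a nonzero eigenvalue. By Lemma 2(i), for any fixed gains and the costs (11), there is a $q_0$ such that $\tau^*(\rho)=O(1/\rho)$ for *every* set $\Omega$ with at least $q_0$ elements. In contrast, the gain condition for constant delays in Theorem 1(c) does not involve $\Omega$.

**Remark 3.** Theorem 2 concerns the structure of protocol (2), not all possible controllers. If $\eta_i$ is replaced by $\eta_i-Px_i$ on the right sides of (2), one obtains a classical disturbance observer [4]. Its estimation error obeys $\dot e=He$ whatever the network does. Theorem 2 thus identifies a cost of driving the internal model by $u_i$ alone.

### 3.2 Optimization protocol with sampled-data communication

Aperiodic sampling with latency is a particular delay [16], so Theorem 1 covers it. The delays of Lemma 4, however, deliver old data out of order. We now show that a collapse also occurs under the most regular schedule. Replace $x(t-\tau(t))$ in (2) by

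$$x(jT_s-\sigma),\qquad t\in[jT_s,(j+1)T_s),\quad j=0,1,\dots,\tag{17}$$

with period $T_s>0$ and constant latency $\sigma\ge0$. Let $\tau_s^*(\rho)$ be the supremum of those $\bar\tau$ for which some admissible $P$ gives convergence whenever $T_s+\sigma\le\bar\tau$. Clearly $\tau_s^*\ge\tau^*$.

Put $\operatorname{sq}_\nu(\theta)=\operatorname{sgn}\sin\nu\theta$ and

$$\Sigma(\Omega)=\sup_{\nu>0}\|\Pi\operatorname{sq}_\nu\|=\frac4\pi\sup_{\nu>0,\ \theta}\Big|\sum_{j\text{ odd},\ j\nu\in\Omega}\frac{\sin j\nu\theta}j\Big|.$$

**Theorem 3.** Suppose that Assumption 1 holds, the costs are (11), and $\alpha,\beta,k>0$. If $L$ has a real eigenvalue $\lambda$ with $\beta\lambda\Sigma(\Omega)>\alpha m$, then $\tau_s^*(\rho)=O(1/\rho)$.

*Proof.* Otherwise, along a sequence $\rho\to\infty$, admissible gains $P_\rho$ give convergence whenever $T_s+\sigma\le\bar\tau_\rho$, where $\rho\bar\tau_\rho\to\infty$. Again $c_\rho$ is Hurwitz. System (12) then has no nonzero imaginary eigenvalue. So the input $\operatorname{sq}_\nu$ has a continuous response $\xi_\nu$ with $\xi_\nu(t+\pi/\nu)=-\xi_\nu(t)$.

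Suppose that $\max|\xi_\nu|\ge1$. Then $\xi_\nu(-\sigma)=1$ for some $\sigma\in[0,2\pi/\nu)$. With $T_s=\pi/\nu$ we get $\xi_\nu(jT_s-\sigma)=(-1)^j$, so the held samples (17) reproduce the input $\operatorname{sq}_\nu$. This is a nonzero periodic solution of the closed loop. Consequently,

$$\max|\xi_\nu|<1\qquad\text{for }\nu\ge3\pi/\bar\tau_\rho.\tag{18}$$

The first harmonic of $\xi_\nu$ has amplitude $(4/\pi)|G_\rho(\mathrm i\nu)|$. For a function bounded by $1$, this amplitude is at most $4/\pi$. Hence $|G_\rho(\mathrm i\nu)|\le1$ in the range (18), and Lemma 5 applies.

Fix $\nu$ with $\beta\lambda\|\Pi\operatorname{sq}_\nu\|>a$. By Parseval's identity and dominated convergence, $\xi_{\rho\nu}(\theta/\rho)$ tends to $-(\beta\lambda/a)\Pi\operatorname{sq}_\nu(\theta)$ in $L^2$ over a period. The limit is continuous and exceeds $1$ in modulus somewhere. This contradicts (18). ∎

**Remark 4.** Taking $\nu=\omega_q$ gives $\Sigma\ge4/\pi$. For $q=1$, the threshold of Corollary 1 is therefore exact for the schedules (17) as well. For $\Omega=\{1,5,\dots,4q-3\}$, the choice $\nu=1$, $\theta=\pi/2$ gives $\Sigma\ge(\log q)/\pi$. So when $L$ has a positive eigenvalue, no fixed $\alpha,\beta,k$ avoid the collapse for all frequency sets, even under periodic sampling.

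## 4 Numerical example

The figures below come from explicit estimates, not from simulation. Take the directed ring of four agents with unit weights. Its Laplacian has eigenvalues $0$, $2$ and $1\pm\mathrm i$. Let $f_i(x)=(x-b_i)^2/2$, $\Omega=\{1\}$, $\rho=100$, and

$$\alpha=2,\qquad\beta=0.95,\qquad k=0.01,\qquad h(s)=s^2+s+5000 .$$

The ratio $\alpha m/(\beta\|L\|)=20/19$ lies between $1$ and $4/\pi$. The polynomial $c(s)=s^3+2s^2+10002s+10^4$ is Hurwitz.

*Constant delays.* The remaining characteristic roots solve $G(s)e^{-s\tau}=1$ for $\lambda\in\{2,1\pm\mathrm i\}$. We have

$$|c(\mathrm i\nu)|^2=4(5000-\nu^2)^2+\nu^2(10002-\nu^2)^2,\qquad|h(\mathrm i\nu)|^2=(5000-\nu^2)^2+\nu^2 .$$

These give $|2h/c|^2<1.001$ on the imaginary axis. An imaginary root therefore has $|\nu|<0.033$. In that range $|\arg(-G(\mathrm i\nu))|<3\pi/4+0.04$, so such a root requires $\tau>22$.

The same holds with $\delta\lambda$ in place of $\lambda$, for $0<\delta\le1$. For small $\delta$, all roots lie in the left half-plane, the critical one being $-\delta\lambda k/2+O(\delta^2)$. By continuity in $\delta$, the protocol converges for every constant delay up to $22$.

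*Periodic sampling.* For $\lambda=2$ we have $G(100\mathrm i)=-0.95+10^{-4}\mathrm i$, and $|G(100j\mathrm i)|\le0.022/j$ for $j\ge3$. The response $\xi$ to $\operatorname{sq}_{100}$ thus differs from $-1.21\sin100t$ by less than $0.01$. Hence $\xi(-\sigma)=1$ for some $\sigma\in(0,\pi/200)$.

With this latency and $T_s=\pi/100$, the protocol has the periodic solution $x_i(t)=x^*+(-1)^i\xi(t)$. The data used are never older than $0.048$. This is more than $450$ times shorter than a constant delay that the same protocol tolerates.

## 5 Conclusion

For quadratic costs, $k<\alpha\beta m$, and networks in which $\|L\|$ is an eigenvalue of $L$, protocol (2) keeps a delay margin at high disturbance frequencies when $\alpha m/(\beta\|L\|)$ exceeds the Lebesgue constant $\Lambda(\Omega)$. Below that value, no admissible internal-model gain prevents a collapse for the costs (11). For one frequency the threshold is $4/\pi$, also for nonquadratic costs and for periodic sampling with latency.

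We have not settled the case of equality, the exact threshold for other digraphs, or the exact global threshold for nonquadratic costs when $q\ge2$. For consecutive harmonics, our bounds place the last of these between the orders $\log q$ and $\sqrt q$.

## References

1. G. Barkai, I.-C. Morărescu, How network perturbations distort agreement trajectories in LTI multi-agent systems, arXiv:2607.18913, 2026.
2. A.S. Besicovitch, *Almost Periodic Functions*, Cambridge Univ. Press, 1932.
3. C. Briat, Stability and performance analysis of linear positive systems with delays using input-output methods, arXiv:1703.00405, 2017.
4. W.-H. Chen, Disturbance observer based control for nonlinear systems, *IEEE/ASME Trans. Mechatron.*, 9:706–710, 2004.
5. M.A. Dahleh, Y. Ohta, A necessary and sufficient condition for robust BIBO stability, *Syst. Control Lett.*, 11:271–275, 1988.
6. T. Hatanaka, N. Chopra, T. Ishizaki, N. Li, Passivity-based distributed optimization with communication delays using PI consensus algorithm, *IEEE Trans. Autom. Control*, 63:4421–4428, 2018.
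7. S. Hudson, M. Leckband, Hardy's inequality and fractal measures, *J. Funct. Anal.*, 108:133–160, 1992.
8. P. Jaming, K. Kellay, C. Saba, The Littlewood problem and non-harmonic Fourier series, arXiv:2303.10919, 2023.
9. C.-Y. Kao, B. Lincoln, Simple stability criteria for systems with time-varying delays, *Automatica*, 40:1429–1434, 2004.
10. S.S. Kia, J. Cortés, S. Martínez, Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication, *Automatica*, 55:254–264, 2015.
11. H. Logemann, R. Rebarber, G. Weiss, Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop, *SIAM J. Control Optim.*, 34:572–600, 1996.
12. O.C. McGehee, L. Pigno, B. Smith, Hardy's inequality and the $L^1$ norm of exponential sums, *Ann. Math.*, 113:613–618, 1981.
13. R.H. Middleton, D.E. Miller, On the achievable delay margin using LTI control for unstable plants, *IEEE Trans. Autom. Control*, 52:1194–1207, 2007.
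14. N.-T. Tran, J.-W. Xiao, Y.-W. Wang, W. Yang, Distributed optimisation problem with communication delay and external disturbance, *Int. J. Syst. Sci.*, 48:3530–3541, 2017.
15. X. Wang, Y. Hong, H. Ji, Distributed optimization for a class of nonlinear multiagent systems with disturbance rejection, *IEEE Trans. Cybern.*, 46:1655–1666, 2016.
16. X. Xu, Z. Yu, D. Huang, H. Jiang, Distributed optimization for multi-agent systems with communication delays and external disturbances under a directed network, *Nonlinear Anal. Model. Control*, 28(3):412–430, 2023.
17. S. Yang, Q. Liu, J. Wang, Distributed optimization based on a multiagent system in the presence of communication delays, *IEEE Trans. Syst. Man Cybern. Syst.*, 47:717–728, 2017.
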